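\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{On sub-ideal causal smoothing filters:\\
a proof without the Paley--Wiener theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dokuchaev's theorem on the causal smoothing filters $e^{-a(s+b)^q}$,
where $a,b>0$ and $0<q<1$, is given a short direct proof. Hardy spaces
and both theorems of Paley and Wiener used in the original argument are
avoided. As in that argument, the identity operator and the non-causal
gains $e^{-\mu|\w|}$ are approximated along different sequences of
filters. It is shown that one sequence cannot serve both purposes for
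all $\mu>0$, and that it can do so asymptotically as $\mu\to0$.
\end{abstract}

\section{Introduction}
This note concerns linear time-invariant filters that smooth a continuous
time process using its past only. The gain of such a filter cannot decay
exponentially unless the filter is zero. Dokuchaev \cite[Theorem 1]{D12}
showed that the transfer functions $e^{-a(s+b)^q}$ from \cite{D07}, with
$a,b>0$ and $0<q<1$, come close to this barrier while remaining causal.

The proof in \cite{D12}, the only one known to us, depends on two theorems
of Paley and Wiener \cite{PW}. Their description of the Hardy space $H^2$
gives causality, and their theorem on the logarithmic integral shows that
substantially faster damping is not causal. The discrete time analogue
\cite{D14} also takes causality from Hardy space theory. The limiting case
$b=0$ is well known in other fields. It is the Laplace transform of a
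one-sided stable law \cite[Section XIII.6]{F}, and it describes power law
attenuation of waves. Kowar, Scherzer and Bonnefond \cite{KSB} derive its
causality from a theorem of Paley--Wiener type for distributions.

We simplify the proof in three places. First, causality is obtained from
one integral over a semicircle. Second, the logarithmic integral theorem is
replaced by a pointwise inequality, which shows that a competing impulse
response is analytic. Third, the gain $e^{-\mu|\w|}$ is approximated by
fixing $q$ before $a$ and $b$. This avoids a singular limit in three
parameters, which in fact needs a hypothesis missing from \cite{D12}
(see Section 4). The only tools are Cauchy's theorem, the identity theorem,
the $L_2$ theory of the Fourier transform, and dominated convergence.

Closing a contour and continuing a Fourier integral into a strip are
textbook devices (see, e.g., \cite[Chapter 4]{SS}); the point here is that
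they are enough. The elementary estimate (\ref{key}), and its use for
Conditions (a)--(c) below, are essentially those of \cite{D12}. They are
proved again, and no result of that paper is assumed.

\section{Problem setting}
Let $\|\cdot\|$ be the norm of $L_2(\R)$. A filter with impulse response
$h\in L_2(\R)$ sends an input $x\in L_2(\R)$ to the convolution $y=h*x$.
It is causal if $h=0$ a.e.\ on $(-\infty,0)$. Capital letters denote
Fourier transforms, as in $X(i\w)=\int_\R e^{-i\w t}x(t)\,dt$. The function
$|H(i\w)|$ is called the gain. If it is bounded, then $y\in L_2(\R)$ and
$Y=HX$. The non-causal reference filters are
\begin{equation}\label{M}
M_\mu(i\w)=e^{-\mu|\w|},\qquad \mu>0 .
\end{equation}

The conditions of \cite{D12} are as follows. The first refers to a sequence
$\{H_\nu\}$ of filters, and the others to a family of filters.
\begin{itemize}
\item[(a)] As $\nu\to\infty$, (a1) $H_\nu(i\w)\to1$ uniformly on bounded
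intervals, and (a2) $\|h_\nu*x-x\|\to0$ for each $x\in L_2(\R)$.
\item[(b)] Each member $H$ admits $\rho>0$ with
$\int_\R e^{|\w|^\rho}|H(i\w)|^n\,d\w<\infty$ for all $n\ge1$.
\item[(c)] Given $\delta>1$, some member $H$ satisfies
\begin{equation}\label{div}
\int_{|\w|\ge\Omega}\frac{\bigl|\log|H(i\w)|\bigr|^\delta}{1+\w^2}\,d\w
=\infty\quad\text{for all }\Omega>0 .
\end{equation}
\item[(d)] Given $\e>0$ and $\mu>0$, some member $H$ satisfies
$\bigl\||H(i\w)|-M_\mu(i\w)\bigr\|\le\e$.
\end{itemize}

That paper also lists four informal Conditions (A)--(D). The exact meaning
that it gives them is the following.
\begin{itemize}
\item[(A)] \emph{Outputs approximate inputs:} (a) holds along a sequence
from the family.
\item[(B)] \emph{Outputs are smooth:} (b) holds, and $h*x$ has derivatives
of all orders in $L_2(\R)$ for each $x\in L_2(\R)$.
\item[(C)] \emph{Faster damping is not causal:} (c) holds, and if $H$ and
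$\delta>1$ satisfy (\ref{div}), then there are no $\Omega>0$ and nonzero
causal $g\in L_2(\R)$ with
\begin{equation}\label{better}
\bigl|\log|G(i\w)|\bigr|\ge\bigl|\log|H(i\w)|\bigr|^\delta
\quad\text{for a.e. }|\w|\ge\Omega .
\end{equation}
Here $|\log0|=\infty$.
\item[(D)] \emph{Reference gains are approximated:} (d) holds.
\end{itemize}

\section{The sub-ideal family}
Fix $\bar q\in(0,1)$; the theorem in \cite{D12} has $\bar q=1/2$. Let $\HH$
be the family of functions
\begin{equation}\label{H}
H(s)=e^{-a(s+b)^q},\qquad \Re s>-b,
\end{equation}
with rational $a>0$, $b>0$, $q\in[\bar q,1)$, and the principal branch of
the power.

\begin{theorem}\label{T}
Each $H\in\HH$ has a real causal impulse response $h\in L_2(\R)$. The family
$\HH$ satisfies Conditions (b), (c), (d). Every sequence in $\HH$ with
$a\to0$ and $b$ bounded satisfies (a), and every sequence with $q\to1$
satisfies (c). Conditions (A)--(D), as defined above, hold for $\HH$.
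\end{theorem}

\noindent{\em Proof of Theorem \ref{T}.}
Write $H=e^{-\psi}$, where $\psi(s)=a(s+b)^q$, and put
$c=a\cos(q\pi/2)>0$. For $\Re s\ge0$ we have $|s+b|\ge|s|$ and
$|\arg\psi(s)|\le q\pi/2$, so
\begin{equation}\label{key}
c|s|^q\le\Re\psi(s)\le|\psi(s)|\le a(|s|+b)^q .
\end{equation}
In particular, $|H(s)|\le e^{-c|s|^q}$ on the closed right half-plane.

\emph{Causality.} The function
$h(t)=\frac1{2\pi}\int_\R e^{i\w t}H(i\w)\,d\w$ lies in $L_2(\R)$, and it is
real because $H(-i\w)=\overline{H(i\w)}$. Let $t<0$. By Cauchy's theorem,
the segment $[-iR,iR]$ can be replaced by the right half of the circle
$|s|=R$, where $|e^{st}|\le1$. Hence
\[
2\pi|h(t)|=\lim_{R\to\infty}\Bigl|\int_{-iR}^{iR}e^{st}H(s)\,ds\Bigr|
\le\lim_{R\to\infty}\pi R\,e^{-cR^q}=0 .
\]

\emph{Conditions (a) and (A).} Since $|e^{-z}-1|\le\min(2,|z|)$ for
$\Re z\ge0$, we have $|H(i\w)-1|\le\min\bigl(2,a(|\w|+b)^q\bigr)$. If
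$a\to0$ and $b$ is bounded, this gives (a1). It also gives (a2), by
dominated convergence in $2\pi\|h*x-x\|^2=\int_\R|H-1|^2|X|^2d\w$.

\emph{Conditions (b) and (B).} The bound $|H(i\w)|^n\le e^{-c|\w|^q}$ gives
(b) with any $\rho\in(0,q)$. It also shows that $\w^kH(i\w)$ is bounded, so
that $\w^kHX\in L_2(\R)$, for $k=0,1,2,\dots$

\emph{Conditions (c) and (C).} By (\ref{key}), the function
$\bigl|\log|H(i\w)|\bigr|=\Re\psi(i\w)$ lies between two positive multiples
of $|\w|^q$ for $|\w|\ge\Omega$. So (\ref{div}) holds exactly when
$q\delta\ge1$, which gives (c).

Now let $q\delta\ge1$, and let a causal $g\in L_2(\R)$ satisfy
(\ref{better}). We may take $\Omega\ge1$. With $\gamma=c^\delta$, for a.e.\
$|\w|\ge\Omega$ we have either $|G|\le e^{-\gamma|\w|}$ or
$|G|\ge e^{\gamma|\w|}$. In both cases
\[
|G(i\w)|\le\bigl(1+|G(i\w)|^2\bigr)e^{-\gamma|\w|}.
\]
As $|G|^2$ is integrable, so is $e^{\eta|\w|}G(i\w)$ for $0\le\eta<\gamma$.
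Thus $\frac1{2\pi}\int_\R e^{i\w t}G(i\w)\,d\w$ is holomorphic in the strip
$|\Im t|<\gamma$. It equals $g$ a.e.\ on $\R$, so it vanishes for $t<0$.
By the identity theorem, $g=0$.

\emph{Conditions (d) and (D).} First fix a rational $q\in[\bar q,1)$ with
$\|e^{-\mu|\w|^q}-e^{-\mu|\w|}\|\le\e/2$. Any $q$ near $1$ will do, by
dominated convergence with the majorant $e^{\mu(1-|\w|^{\bar q})}$. Then let
$b\downarrow0$ and $a\downarrow\mu/\cos(q\pi/2)$ through rational values.
Since $\Re\,(i\w)^q=|\w|^q\cos(q\pi/2)$, the gain tends pointwise to
$e^{-\mu|\w|^q}$. Since $c\ge\mu$, it never exceeds this limit. So it
converges in $L_2(\R)$, and is eventually within $\e$ of $M_\mu$.
\hfill$\Box$

\medskip
One point about the statement needs comment. Before its Theorem 1, the paper
\cite{D12} takes all of $\HH$ to be listed as one sequence with $a\to0$,
$b\to0$, $q\to1$. No such listing exists. The proof there uses these limits
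for (a) and passes to another sequence for (d), as the remark following it
acknowledges. Theorem \ref{T} states the result in the same sense.

This is unavoidable: \emph{no sequence of filters satisfies both (a1) and
(d).} Indeed, (a1) implies $\|H_\nu(i\w)\|\to\infty$. For a given $\mu$, only
finitely many terms then have a gain within distance $1$ of $M_\mu$, so (d)
forces one of these gains to equal $M_\mu$. A sequence cannot do this for
uncountably many $\mu$.

A single sequence does suffice if, for each $\e$, Condition (d) is required
only for small enough $\mu$. This supplements Theorem \ref{T} and is not
needed for it.

\begin{corollary}\label{C}
There is a sequence $\{H_\nu\}\subset\HH$ with $a\to0$, $b\to0$, $q\to1$,
hence satisfying (a)--(c), such that
$\inf_\nu\bigl\||H_\nu(i\w)|-M_\mu(i\w)\bigr\|\to0$ as $\mu\to0$.
\end{corollary}

\noindent{\em Proof of Corollary \ref{C}.}
Take rational $q=q_\nu\in[\bar q,1)$ with $1-q\sim\nu^{-2/3}$. The second
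step in the proof of (d), with $\nu^{-q}$ in place of $\mu$, provides
$H_\nu\in\HH$ with
\[
b\le\frac1\nu,\qquad a\le\frac{2\nu^{-q}}{\cos(q\pi/2)},\qquad
\bigl\||H_\nu(i\w)|-e^{-|\w/\nu|^q}\bigr\|\le\frac1\nu .
\]
Since $\cos(q\pi/2)\ge1-q$ and $\nu^{1-q}\to1$, we have $a=O(\nu^{-1/3})$.
For $p\in[\bar q,1]$, the derivative of $e^{-|u|^p}$ in $p$ is bounded in
modulus by the square integrable function
$\bigl|\log|u|\bigr|(1+|u|)e^{1-|u|^{\bar q}}$. Substituting $\w=\nu u$, we
get
\[
\bigl\|e^{-|\w/\nu|^q}-M_{1/\nu}\bigr\|
=\sqrt\nu\,\bigl\|e^{-|u|^q}-e^{-|u|}\bigr\|
=O\bigl(\sqrt\nu\,(1-q)\bigr)=O(\nu^{-1/6}).
\]
Finally, for $\nu=\lceil1/\mu\rceil$, direct integration gives
\[
\|M_{1/\nu}-M_\mu\|^2=\frac{(\nu-1/\mu)^2}{\nu+1/\mu}\le\mu .
\]
The triangle inequality finishes the proof. \hfill$\Box$

\section{Illustrative examples}
The first example shows why $q$ was fixed first in the proof of (d). In
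\cite{D12}, one sets $a=\mu/\cos(q\pi/2)$ in (\ref{H}) and lets $b\to0$ and
$q\to1$ together, so that $a\to\infty$. For fixed $\w\ne0$,
\[
-\log|H(i\w)|=\mu|\w|^q+aq\int_0^b\Re\,(u+i\w)^{q-1}\,du
=\mu|\w|^q+ab\,(1+o(1)),
\]
because the integrand tends to $1$ uniformly in $u\in[0,1]$. The gain
therefore tends to $M_\mu(i\w)$ if and only if $ab\to0$, that is,
$b=o(1-q)$. For $b=1-q$, the choice made for Figure 1 of \cite{D12}, its
limit is $e^{-2\mu/\pi}M_\mu(i\w)$. When $q$ is fixed first, $a$ stays bounded
and no such condition arises.

The second example concerns the words ``faster damping'' in (C). If
$H\in\HH$, then $H^2\in\HH$ is causal, although $|H(i\w)|^2=o(|H(i\w)|)$ as
$|\w|\to\infty$. So the attenuation $-\log|H|$ can be doubled without losing
causality. What is excluded, here as in \cite{D12}, is raising it to a power
$\delta\ge1/q$.

\section{Conclusion}
The properties of the filters (\ref{H}) found in \cite{D12} follow from the
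estimate (\ref{key}) without Hardy space theory. Their transfer functions
decay on the whole right half-plane, which makes them causal. A square
integrable impulse response that damps faster in the sense of (\ref{better}),
with $q\delta\ge1$, is analytic, so it is causal only if it is zero. The
second argument uses the power growth of the attenuation. It proves (C) for
this family, as the theorem requires, and is not a substitute for the
Paley--Wiener criterion for arbitrary gains.

\begin{thebibliography}{9}
\bibitem{D07} N. Dokuchaev. Parabolic equations with the second order Cauchy
conditions on the boundary, {\em Journal of Physics A: Mathematical and
Theoretical} {\bf 40} (2007) 12409--12413.
\bibitem{D12} N. Dokuchaev. On sub-ideal causal smoothing filters,
{\em Signal Processing} {\bf 92} (1) (2012) 219--223; arXiv:1012.5883.
\bibitem{D14} N. Dokuchaev. Sub-ideal causal smoothing filters for the real
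sequences, arXiv:1411.7605.
\bibitem{F} W. Feller. {\em An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. Wiley, New York, 1971.
\bibitem{KSB} R. Kowar, O. Scherzer, and X. Bonnefond. Causality analysis of
frequency dependent wave attenuation, {\em Mathematical Methods in the
Applied Sciences} {\bf 34} (2011) 108--124; arXiv:0906.4678.
\bibitem{PW} R.E.A.C. Paley and N. Wiener. {\em Fourier Transforms in the
Complex Domain}. Amer. Math. Soc. Colloquium Publications 19, 1934.
\bibitem{SS} E.M. Stein and R. Shakarchi. {\em Complex Analysis}. Princeton
University Press, Princeton, 2003.
\end{thebibliography}
\end{document}
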